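# A Short Proof of the Central Limit Theorem for Riemannian Stochastic Approximation with Fixed Step-Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Durmus, Jiménez, Moulines and Said proved that the rescaled stationary distribution of a fixed step-size stochastic approximation scheme on a Hadamard manifold becomes Gaussian as the step-size vanishes. This paper gives a short, self-contained proof under the same assumptions. The scheme is observed through a compactly supported copy of the Riemannian logarithm. At stationarity, one step then becomes a linear recursion in Euclidean space, up to an error which is negligible in mean. The Gaussian limit follows by summing a geometric series of increments of the characteristic function.

## 1 INTRODUCTION

This paper concerns the fluctuations of Stochastic Approximation (SA) around a zero $\theta^\star$ of a vector field $h$ on a Riemannian manifold $\Theta$. SA originates with Robbins and Monro (1951), and its convergence on manifolds was studied by Bonnabel (2013). With a fixed step-size $\eta>0$, the scheme reads

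$$
\theta_{n+1}=\mathrm{Exp}_{\theta_n}\{\eta H_{\theta_n}(X_{n+1})\},\qquad H_\theta(x)=h(\theta)+e_\theta(x). \tag{1}
$$

Here $(X_n)_{n\ge1}$ is the data sequence, and the noise $e_\theta(x)\in \mathrm T_\theta\Theta$ is measurable in $(\theta,x)$.

The iterates of (1) settle into a stationary distribution $\mu^\eta$. In Euclidean space, Pflug (1986) showed that $\mu^\eta$ is asymptotically Gaussian at scale $\eta^{1/2}$. The analysis of Durmus et al. (2021) culminates in their Theorem 7, which extends this fact to Hadamard manifolds; see also Said (2021, Section 5.6). That theorem is our subject. It assumes no lower bound on the curvature and no boundedness of the iterates.

The original proof constructs $\mu^\eta$ through the recurrence theory of Meyn and Tweedie (2009). It expands the Markov kernel with a third-order remainder and a truncation of the noise. It then rewrites this expansion in normal coordinates, using Christoffel symbols, their derivatives and a Taylor formula for vector fields. Finally, it extracts limit points as $\eta\to0$ and identifies them by a theorem of Kent (1978) on diffusions.

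Our proof has three steps.

1. One drift inequality yields $\mu^\eta$ and shows that it concentrates at scale $\eta^{1/2}$ (Lemma 1).
2. We multiply $\mathrm{Exp}_{\theta^\star}^{-1}$ by a cutoff which does not depend on $\eta$. The resulting map has a bounded Hessian, so a first-order Taylor bound holds for steps of any length from any point. This bound linearizes (1) (Lemma 3).
3. We divide the characteristic function by that of the expected Gaussian limit. The ratio changes by $o(\eta)|t|$ under the contraction $t\mapsto t+\eta\mathbf A^\top t$, where $\mathbf A$ is the linear part of $h$. It is therefore close to its value $1$ at the origin (Lemma 4).

The argument involves no third covariant derivative, Christoffel symbol, noise truncation or limiting diffusion, and no subsequence of step-sizes. No result of Durmus et al. (2021) is used.

Several ingredients have precedents. The drift inequality is that of Durmus et al. (2021), and we combine it with the classical Krylov–Bogolyubov argument. For decreasing step-sizes, Tripuraneni et al. (2018) and Zhou and Said (2018) treat a Riemannian scheme as a perturbed linear recursion in $\mathrm T_{\theta^\star}\Theta$. Our third step is a stationary version of the characteristic function argument of Fabian (1968), and is also akin to contraction in the Fourier distances of Gabetta et al. (1995). For fixed step-sizes, the closest work is Chen et al. (2021). They use characteristic functions in $\mathbb R^d$, but let $\eta\to0$ first and then assume, outside special cases, that the limiting equation has only one solution. Our contribution is to observe that a fixed cutoff, with errors measured only in $L^1$, reduces the whole Riemannian theorem to an elementary computation of this kind.

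Recent Euclidean results give Wasserstein rates, which we do not pursue. They rely on Stein's method (Wang et al., 2026), on successive comparisons with auxiliary chains (Zhang and Xie, 2026), or on blockwise Lindeberg replacement (Seo, 2026). They assume a globally contractive mean update, so they do not contain the theorem below, even for $\Theta=\mathbb R^d$.

**Notations.** The dimension of $\Theta$ is $d\ge1$. The metric and norm on $\mathrm T_\theta\Theta$ are $\langle\cdot,\cdot\rangle_\theta$ and $\|\cdot\|_\theta$, and $\rho(\theta)$ is the distance from $\theta^\star$ to $\theta$. An orthonormal basis identifies $\mathrm T_{\theta^\star}\Theta$ with $\mathbb R^d$, where $|\cdot|$ denotes both the Euclidean and the operator norm. We write $\mathrm P_\theta:\mathbb R^d\to \mathrm T_\theta\Theta$ for parallel transport along the geodesic from $\theta^\star$ to $\theta$, and $\mu(g)=\int g\,\mathrm d\mu$. The constant $C$ may change from line to line and never depends on $\eta$. The textbook facts we use are listed in Appendix C.

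## 2 STATIONARY DISTRIBUTIONS OF THE SCHEME

Throughout, $h$ is continuous and $h(\theta^\star)=0$. To ease comparison, the assumptions keep their labels from Durmus et al. (2021). The projection considered there is the identity in the setting of their Theorem 7, so we omit it.

**A1.** $\Theta$ is a Hadamard manifold: it is complete and simply connected, and its sectional curvature is non-positive.

**MD1.** The $X_n$ are i.i.d. For some $\sigma_0^2,\sigma_1^2>0$ and all $\theta$,
$$\mathbb E[e_\theta(X_1)]=0,\qquad \mathbb E\|e_\theta(X_1)\|_\theta^2\le\sigma_0^2+\sigma_1^2\|h(\theta)\|_\theta^2 .$$

**MD2.** (i) The map $\theta\mapsto e_\theta(X_1)$ is almost surely continuous. (ii) For each $\theta$, the law of $e_\theta(X_1)$ is equivalent to Lebesgue measure on $\mathrm T_\theta\Theta$.

Under MD1, the scheme (1) is a Markov chain, whose kernel we call $Q_\eta$. Its stability is expressed through a function $V:\Theta\to\mathbb R_+$.

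**H1.** $V$ is of class $C^1$ and has compact sublevel sets. For some $L>0$ and every geodesic $\gamma:[0,1]\to\Theta$, with parallel transport $\mathrm T^\gamma_{01}$,
$$\|\operatorname{grad}V(\gamma(1))-\mathrm T^\gamma_{01}\operatorname{grad}V(\gamma(0))\|_{\gamma(1)}\le L\|\dot\gamma(0)\|_{\gamma(0)} .$$

Set $W(\theta)=-\langle\operatorname{grad}V(\theta),h(\theta)\rangle_\theta$.

**H2.** For some $C_1\ge0$, $C_2>0$ and all $\theta$, we have $\|h(\theta)\|_\theta^2\le C_1+C_2W(\theta)$.

**H6.** For some $\lambda>0$, we have $W\ge\lambda V$ on $\Theta\setminus\{\theta^\star\}$. Moreover $V\ge\phi\circ\rho$, where $\phi:\mathbb R_+\to\mathbb R_+$ satisfies $\inf_{[r,\infty)}\phi>0$ for each $r>0$ and, for some $\bar a>0$,
$$\lim_{r\to\infty}\ \sup_{0<a\le\bar a}\ a/\phi(a^{1/2}r)=0 .$$

Let $\bar\eta=[2C_2L(1+\sigma_1^2)]^{-1}$. The following lemma, proved in Appendix A, is all we need about the long-run behavior of the chain.

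**Lemma 1.** *Assume A1, MD1, MD2, H1, H2 and H6. For each $\eta\in(0,\bar\eta]$, the kernel $Q_\eta$ has exactly one stationary distribution $\mu^\eta$, and the following hold.*

*(a) $\mu^\eta(\rho^2\wedge1)\le C\eta$ and $\int\mathbb E\|H_\theta(X_1)\|_\theta^2\,\mu^\eta(\mathrm d\theta)\le C$.*

*(b) Let $p\in\{0,1\}$. Let $g:\Theta\to\mathbb R_+$ be bounded and continuous, with $g(\theta)=o(\rho(\theta)^p)$ as $\theta\to\theta^\star$. Then $\mu^\eta(g)=o(\eta^{p/2})$ as $\eta\to0$.*

## 3 THE ASYMPTOTIC LAW

### 3.1 Main Result

Three further conditions are needed for the Gaussian limit.

**MD3.** The tensor field $\Sigma(\theta)=\mathbb E[e_\theta(X_1)\otimes e_\theta(X_1)]$ is continuous.

**MD4.** For some $\varepsilon>0$, $\tilde\sigma_0^2,\tilde\sigma_1^2\ge0$ and all $\theta$, we have $\mathbb E\|e_\theta(X_1)\|_\theta^{2+\varepsilon}\le\tilde\sigma_0^2+\tilde\sigma_1^2V(\theta)$.

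**H5.** There is a matrix $\mathbf A$, with spectrum in the open left half-plane, such that
$$h(\theta)=\mathrm P_\theta\big(\mathbf A\,\mathrm{Exp}_{\theta^\star}^{-1}(\theta)+\mathscr H(\theta)\big),\qquad |\mathscr H(\theta)|=o(\rho(\theta))\ \text{ as }\theta\to\theta^\star .$$

Write $\Sigma_\star=\Sigma(\theta^\star)$. This matrix is positive definite, because $e_{\theta^\star}(X_1)$ has a density by MD2-(ii). Hence the Lyapunov equation

$$
\mathbf A\mathbf V+\mathbf V\mathbf A^\top+\Sigma_\star=0 \tag{2}
$$

has a unique solution $\mathbf V$, which is symmetric and positive definite (Appendix C). Let $\bar\nu^\eta$ be the law of $\eta^{-1/2}\mathrm{Exp}_{\theta^\star}^{-1}(\theta)$ when $\theta\sim\mu^\eta$.

**Theorem 2** (Durmus et al., 2021, Theorem 7). *Assume A1, MD1–MD4, H1, H2, H5 and H6. Then $\bar\nu^\eta$ converges weakly to $\mathrm N(0,\mathbf V)$ as $\eta\to0$.*

This statement departs from the printed one in two ways. First, the original also requires $\|h(\theta)\|_\theta\le C_3\rho(\theta)$ and $\eta\le(4C_3)^{-1}$, and we need neither. Second, the original writes $\mathbf A\mathbf V+\mathbf V\mathbf A^\top=\Sigma_\star$. This is a sign misprint, since the solution of that equation is negative definite. For example, $\Theta=\mathbb R$, $h(\theta)=-\theta$ and standard Gaussian noise give $\bar\nu^\eta=\mathrm N(0,1/(2-\eta))$, in agreement with (2).

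### 3.2 Reduction to a Linear Recursion

Fix a smooth, compactly supported function $\chi$ on $\Theta$, equal to $1$ on $\{\rho\le1\}$, and define
$$F=\chi\cdot\mathrm{Exp}_{\theta^\star}^{-1}:\Theta\to\mathbb R^d .$$
Draw $\theta_0\sim\mu^\eta$ independently of $X_1$, and let $\theta_1$ be given by (1). Set $\mathcal F_0=\sigma(\theta_0)$ and
$$U_0=\eta^{-1/2}F(\theta_0),\qquad U_1=\eta^{-1/2}F(\theta_1),\qquad \xi=\mathrm dF_{\theta_0}\,e_{\theta_0}(X_1).$$
By stationarity, $U_0$ and $U_1$ have the same law.

**Lemma 3.** *Under the assumptions of Theorem 2, as $\eta\to0$,*

$$
U_1=(\mathrm I+\eta\mathbf A)U_0+\eta^{1/2}\xi+R,\qquad\text{with }\ \mathbb E|R|=o(\eta), \tag{3}
$$

$$
\mathbb E[\xi\mid\mathcal F_0]=0,\qquad \mathbb E\big|\mathbb E[\xi\xi^\top\mid\mathcal F_0]-\Sigma_\star\big|=o(1),\qquad \mathbb E|\xi|^{2+\varepsilon}\le C. \tag{4}
$$

The cutoff destroys the linear drift outside the unit ball. However, the resulting error in (3) has size $O(\eta^{1/2})$ and occurs with probability $O(\eta)$, so it is negligible in mean. The cutoff may also destroy the Markov property, but the next lemma does not require it.

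**Lemma 4.** *Let $\mathbf A,\Sigma_\star,\mathbf V$ satisfy (2), with $\Sigma_\star$ and $\mathbf V$ symmetric positive definite. For each small $\eta>0$, let $U_0,U_1,\xi,R$ be any random vectors in $\mathbb R^d$ and let $\mathcal F_0$ be a $\sigma$-field. Suppose that $U_0$ is $\mathcal F_0$-measurable, that $U_1$ has the law of $U_0$, and that (3) and (4) hold. Then $U_0$ converges in distribution to $\mathrm N(0,\mathbf V)$ as $\eta\to0$.*

Both lemmas and Theorem 2 are proved in Appendix B.

## A Proofs of Section 2

### A.1 Proof of Lemma 1

*Drift.* By continuity, $W\ge\lambda V$ holds at $\theta^\star$ as well. So $W$ is non-negative and has compact sublevel sets. Since $W(\theta^\star)=0$, we also get $V(\theta^\star)=0$. With $b=\sigma_0^2+(1+\sigma_1^2)C_1$, MD1 and H2 give

$$
\mathbb E\|H_\theta(X_1)\|_\theta^2\le b+(1+\sigma_1^2)C_2W(\theta). \tag{5}
$$

Along $\gamma(s)=\mathrm{Exp}_\theta(sv)$, H1 gives $(V\circ\gamma)'(s)\le\langle\operatorname{grad}V(\theta),v\rangle_\theta+Ls\|v\|_\theta^2$. Integrate over $s\in[0,1]$ with $v=\eta H_\theta(X_1)$, and take expectations. By (5) and $\eta\le\bar\eta$,

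$$
Q_\eta V\le V-\eta W+\frac{L\eta^2}{2}\big\{b+(1+\sigma_1^2)C_2W\big\}\le V-\frac\eta2W+\frac{Lb\eta^2}{2}. \tag{6}
$$

*Existence.* Let $\mu_n=n^{-1}\sum_{k=0}^{n-1}Q_\eta^k(\theta^\star,\cdot)$. Summing (6) along the chain started at $\theta^\star$ yields $\mu_n(W)\le Lb\eta$. Hence $(\mu_n)$ is tight and has a weak limit point $\mu^\eta$, which satisfies

$$
\lambda\mu^\eta(V)\le\mu^\eta(W)\le Lb\eta. \tag{7}
$$

If $f$ is bounded and continuous, so is $Q_\eta f$, by MD2-(i), the continuity of $h$ and dominated convergence. Since $|\mu_n(Q_\eta f)-\mu_n(f)|\le2\sup|f|/n$, the limit $\mu^\eta$ is stationary.

*Uniqueness.* By MD2-(ii), and because $\mathrm{Exp}_\theta$ is a diffeomorphism, each $Q_\eta(\theta,\cdot)$ is equivalent to the Riemannian volume. The same is then true of every non-zero finite invariant measure.

Suppose $m\ne0$ is the difference of two stationary distributions. From $m=mQ_\eta\le m^+Q_\eta$ we get $m^+\le m^+Q_\eta$, and equality holds because the total masses agree. Thus $m^+$ and $m^-$ are non-zero invariant measures, hence equivalent. This contradicts their mutual singularity.

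*(a)* By H6, we can choose $r\ge\bar a^{-1/2}$ such that $\phi(a^{1/2}r)\ge a$ for all $a\in(0,\bar a]$. Taking $a=s^2/r^2$ gives $\phi(s)\ge s^2/r^2$ for $s\in(0,1]$. Since $\inf_{[1,\infty)}\phi>0$, it follows that $\rho^2\wedge1\le CV$. Both bounds now follow from (5) and (7).

*(b)* For each $\delta>0$ there is a constant $C_\delta$ with $g\le\delta(\rho\wedge1)^p+C_\delta(\rho^2\wedge1)$. By (a) and Jensen's inequality,
$$\mu^\eta(g)\le\delta(C\eta)^{p/2}+C_\delta C\eta .$$
Divide by $\eta^{p/2}$, then let $\eta\to0$ and finally $\delta\to0$. ∎

## B Proofs of Section 3

### B.1 Proof of Lemma 3

The components of $F$ are smooth and compactly supported, so their Hessians are bounded. Taylor's formula for $s\mapsto F(\mathrm{Exp}_\theta(sv))$ therefore gives, for all $\theta\in\Theta$ and $v\in\mathrm T_\theta\Theta$,
$$|F(\mathrm{Exp}_\theta v)-F(\theta)-\mathrm dF_\theta v|\le C\|v\|_\theta^2 .$$
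Take $\theta=\theta_0$ and $v=\eta H_{\theta_0}(X_1)$. The vector $R$ defined by the identity in (3) then satisfies

$$
|R|\le\eta^{1/2}g(\theta_0)+C\eta^{3/2}\|H_{\theta_0}(X_1)\|_{\theta_0}^2,\qquad g(\theta)=|\mathrm dF_\theta h(\theta)-\mathbf AF(\theta)|. \tag{8}
$$

The function $g$ is continuous and compactly supported. The matrix $M_\theta=\mathrm dF_\theta\mathrm P_\theta$ is continuous in $\theta$, and $M_{\theta^\star}=\mathrm I$. By H5, as $\theta\to\theta^\star$,
$$g(\theta)=\big|(M_\theta-\mathrm I)\mathbf A\,\mathrm{Exp}_{\theta^\star}^{-1}(\theta)+M_\theta\mathscr H(\theta)\big|=o(\rho(\theta)).$$
So $\mu^\eta(g)=o(\eta^{1/2})$, by Lemma 1-(b) with $p=1$. Together with (8) and Lemma 1-(a), this proves $\mathbb E|R|=o(\eta)$.

We turn to (4). Its first claim follows from MD1. For the second, $\mathbb E[\xi\xi^\top\mid\mathcal F_0]=\Gamma(\theta_0)$, where $\Gamma(\theta)=(\mathrm dF_\theta\otimes\mathrm dF_\theta)\Sigma(\theta)$. This matrix function is compactly supported, continuous by MD3, and equal to $\Sigma_\star$ at $\theta^\star$. Thus Lemma 1-(b) applies to $|\Gamma-\Sigma_\star|$ with $p=0$. The third claim follows from MD4, since $\mathrm dF$ is bounded and $V$ is bounded on the support of $F$. ∎

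### B.2 Proof of Lemma 4

By Jensen's inequality, we may assume $\varepsilon\le1$. Put $B=\mathrm I+\eta\mathbf A^\top$ and $|t|_{\mathbf V}^2=t^\top\mathbf Vt$. By (2),

$$
|Bt|_{\mathbf V}^2=|t|_{\mathbf V}^2-\eta\,t^\top\Sigma_\star t+\eta^2|\mathbf A^\top t|_{\mathbf V}^2. \tag{9}
$$

As $\Sigma_\star$ is positive definite, there is $c>0$ such that $|Bt|_{\mathbf V}\le(1-c\eta)|t|_{\mathbf V}$ for all $t$, once $\eta$ is small enough.

Let $\psi(t)=\mathbb E[\mathrm e^{\mathrm it^\top U_0}]$. Since $U_1$ has the law of $U_0$, (3) gives
$$\psi(t)=\mathbb E\big[\mathrm e^{\mathrm i(Bt)^\top U_0}\ \mathrm e^{\mathrm i\eta^{1/2}t^\top\xi}\ \mathrm e^{\mathrm it^\top R}\big].$$
Remove the last factor using $|\mathrm e^{\mathrm ix}-1|\le|x|$. Expand the middle one using $|\mathrm e^{\mathrm ix}-1-\mathrm ix+x^2/2|\le x^2\wedge|x|^3\le|x|^{2+\varepsilon}$. Conditioning on $\mathcal F_0$ cancels the term linear in $\xi$, and we obtain

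$$
\begin{aligned}
\Big|\psi(t)-\Big(1-\frac\eta2t^\top\Sigma_\star t\Big)\psi(Bt)\Big|
&\le|t|\,\mathbb E|R|+\eta^{1+\varepsilon/2}|t|^{2+\varepsilon}\,\mathbb E|\xi|^{2+\varepsilon}\\
&\quad+\frac\eta2|t|^2\,\mathbb E\big|\mathbb E[\xi\xi^\top\mid\mathcal F_0]-\Sigma_\star\big|.
\end{aligned} \tag{10}
$$

Fix $K>0$. Uniformly over $|t|_{\mathbf V}\le K$, the right-hand side of (10) is $o(\eta)|t|$, by (3) and (4). On the same set, (9) gives
$$1-\frac\eta2t^\top\Sigma_\star t=\exp\Big(\frac{|Bt|_{\mathbf V}^2-|t|_{\mathbf V}^2}{2}\Big)+O(\eta^2|t|^2).$$
Insert this in (10), use $|\psi|\le1$, and multiply by $\exp(|t|_{\mathbf V}^2/2)\le\exp(K^2/2)$. The function $G(t)=\psi(t)\exp(|t|_{\mathbf V}^2/2)$ then satisfies
$$|G(t)-G(Bt)|\le\eta\,\delta_\eta\,|t|_{\mathbf V}\qquad\text{whenever }|t|_{\mathbf V}\le K,$$
where $\delta_\eta$ does not depend on $t$ and tends to $0$ with $\eta$.

The points $B^kt$ remain in this set and converge to $0$ as $k\to\infty$. Since $G$ is continuous and $G(0)=1$,
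$$|G(t)-1|\le\sum_{k\ge0}|G(B^kt)-G(B^{k+1}t)|\le\eta\,\delta_\eta K\sum_{k\ge0}(1-c\eta)^k=\frac{K\delta_\eta}{c}.$$
As $K$ is arbitrary, $\psi(t)\to\exp(-t^\top\mathbf Vt/2)$ for every $t$ as $\eta\to0$. Lévy's continuity theorem gives the result. ∎

### B.3 Proof of Theorem 2

By Lemmas 3 and 4, $U_0$ converges in distribution to $\mathrm N(0,\mathbf V)$. The vector $\eta^{-1/2}\mathrm{Exp}_{\theta^\star}^{-1}(\theta_0)$ has law $\bar\nu^\eta$, and it equals $U_0$ unless $\rho(\theta_0)>1$. By Lemma 1-(a), that event has probability at most $C\eta$. Hence $\bar\nu^\eta$ has the same limit. ∎

## C Background on geometry, weak convergence and the Lyapunov equation

**Geometry** (Lee, 2018). Under A1, each $\mathrm{Exp}_\theta$ is a diffeomorphism from $\mathrm T_\theta\Theta$ onto $\Theta$, whose differential at $0$ is the identity. Moreover $|\mathrm{Exp}_{\theta^\star}^{-1}(\theta)|=\rho(\theta)$. Parallel transport is an isometry. The map $\mathrm P_\theta$ is continuous in $\theta$, because it solves a linear differential equation depending smoothly on $\theta$. A geodesic $\gamma$ has parallel velocity, hence constant speed, and $(f\circ\gamma)''=\operatorname{Hess}f(\dot\gamma,\dot\gamma)$ for smooth $f$.

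**Weak convergence** (Kallenberg, 2002). A tight sequence of probability measures has a weakly convergent subsequence (Prokhorov). If $\mu_n\to\mu$ weakly and $f\ge0$ is continuous, then $\mu(f)\le\liminf_n\mu_n(f)$. On $\mathbb R^d$, pointwise convergence of characteristic functions to that of a probability measure implies weak convergence (Lévy).

**The Lyapunov equation.** Let $\mathbf A$ be as in H5. For any matrix $M$, integrating the derivative of $s\mapsto\mathrm e^{s\mathbf A}M\mathrm e^{s\mathbf A^\top}$ gives
$$M=-\int_0^\infty\mathrm e^{s\mathbf A}(\mathbf AM+M\mathbf A^\top)\,\mathrm e^{s\mathbf A^\top}\mathrm ds .$$
So the linear map $M\mapsto\mathbf AM+M\mathbf A^\top$ is injective, hence bijective. The unique solution of (2) is therefore $\mathbf V=\int_0^\infty\mathrm e^{s\mathbf A}\Sigma_\star\mathrm e^{s\mathbf A^\top}\mathrm ds$, which is symmetric and positive definite whenever $\Sigma_\star$ is.
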